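# The Minority Game Revisited: Erev–Roth Learners Sort If and Only If Losing Pays Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whitehead (2008) showed that Erev–Roth reinforcement learners in the El Farol bar problem sort into regulars and stay-at-homes. We determine whether this survives in the Minority Game, where each of $N\ge3$ players receives $1$ for choosing the winning action and $B\in[0,1)$ otherwise. For every capacity $1\le C\le N-2$ and all positive initial propensities, the probability that strategies converge to a pure profile is zero if $B>0$ and one if $B=0$. In the second case the limit is a Nash equilibrium, and the distance to it in week $t$ is $t^{-\theta+o(1)}$ for an explicit random exponent $\theta$. With integer initial propensities, $\theta$ takes every rational value in $(0,1/2]$ with positive probability. Moreover, for $B=0$, the probability that some player's chance of attending in week $t$ is still between $1/3$ and $2/3$ is at least $(\log t)^{-1-o(1)}$, even with three players.

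## 1 Introduction

In Arthur's (1994) El Farol bar problem, $N$ people choose each week between staying at home and visiting a bar that is enjoyable only when it is uncrowded. Whitehead (2008) gave staying at home a sure payoff and let the players learn by the basic reinforcement rule of Erev and Roth (1998). He found that they *sort*: with probability one their strategies converge to a pure Nash equilibrium. He also suggested that convergence results of this kind have something to offer the study of the Minority Game, in which neither action is safe and only those who choose correctly are rewarded.

We establish how far sorting extends in that direction. There are three results.

First, sorting fails with probability one if the losers receive any positive payoff, however small. This happens although the players are identical and the game has an exact potential.

Second, sorting holds with probability one if the losers receive nothing. The game has a continuum of equilibria in which one player, the *pivot*, mixes as she pleases, and all of them are rest points of the replicator dynamics. The learning process nevertheless selects a pure equilibrium.

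Third, when sorting does occur it can be very slow. Almost every path converges at a polynomial rate, but the exponent is random and can be arbitrarily small. The probability that someone is still undecided in week $t$ is at least $(\log t)^{-1-o(1)}$.

The mechanism is a feedback between the pivot and everyone else. When losing pays nothing, the pivot is rewarded only if another player makes a mistake. If she attends more often, the regulars are rewarded less often. They then learn more slowly and stay at home by mistake more frequently, and these are the weeks in which she is rewarded for attending. Her propensities therefore evolve like an urn with quadratic reinforcement, in which one colour eventually takes over. However, this urn receives only about $\log t$ balls in $t$ weeks. When losing pays something, every player's total propensity grows linearly whatever the pivot does, and the feedback is too weak to settle her choice.

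Section 2 discusses earlier work and Section 3 sets out the model. Section 4 states the results and proves the sorting criterion. Section 5 treats the speed of sorting, and Section 6 concludes.

## 2 The Minority Game

The Minority Game is due to Challet and Zhang (1997). Challet, Marsili and Ottino (2004) discuss its relation to the El Farol problem with a general capacity. In that literature agents usually choose among predictors based on a public history. Marsili, Challet and Zecchina (2000), for example, use statistical mechanics to argue that agents who account for their own impact come to play pure strategies. Like Whitehead, we instead let players reinforce the two actions directly.

### 2.1 Individual Learning in the Minority Game

The closest earlier work is Kets and Voorneveld (2007). For minority games with strictly decreasing payoffs, they classify the Nash equilibria and show that the set of equilibria with at most one mixer is asymptotically stable under the replicator dynamics. That result does not select among the points of this set. They also obtain convergence to pure equilibria under a different rule, best replies with a recency bias. Our Proposition 1 follows their classification.

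The sorting theorems of Duffy and Hopkins (2005) and Whitehead (2008) rest on Benaïm (1999) and Hopkins and Posch (2005). Whitehead's argument uses a finite set of rest points, strict pure equilibria, and step sizes of order $1/t$ for all players. The first two properties fail in the Minority Game, and the third fails when losers receive nothing.

### 2.2 Related Urn Models

Reinforcement with zero payoffs has been analysed in signalling games by Argiento, Pemantle, Skyrms and Volkov (2009) and Hu, Skyrms and Tarrès (2011). Our first stage, like their work, begins with a Lyapunov function. Comparing the growth rates of propensities, as in Lemma 1, is a standard device; see Beggs (2005). The function $\psi$ in Section 4.3 comes from Rubin's treatment of superlinear urns, reported in Davis (1990). Lemma 2 is a variant of the non-convergence arguments of Pemantle (1990) and Brandière and Duflo (1996).

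## 3 A Model of the Minority Game

### 3.1 The Stage Game

**Definition 1** *Fix integers $N\ge3$ and $1\le C\le N-2$, and a number $B\in[0,1)$. Each of $N$ players goes to the bar or stays at home. Let $A$ be the attendance. Those who go win if $A\le C$, and those who stay win if $A\ge C+1$. Winners receive $1$ and losers receive $B$.*

The usual Minority Game has $N=2C+1$ and $B=0$. The pure Nash equilibria are the profiles with $A\in\{C,C+1\}$. Each has at least one winner and at least two losers.

Let $y_i$ be the probability that player $i$ goes. Write $A_{-i}$ and $A_{-ij}$ for attendance excluding the indicated players, and put

$$u_i=\Pr(A_{-i}\le C-1),\quad v_i=\Pr(A_{-i}\ge C+1),\quad g_i=u_i-v_i,\quad \pi_i=y_iu_i+(1-y_i)v_i .$$

Thus $\pi_i$ is the probability that $i$ wins. When two players act differently, exactly one of them wins. With $\phi_{ij}=\Pr(A_{-ij}\ge C)$, this gives

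$$y_iu_i-y_ju_j=(y_i-y_j)(1-\phi_{ij}),\qquad (1-y_j)v_j-(1-y_i)v_i=(y_i-y_j)\phi_{ij}. \tag{1}$$

The polynomial $V(y)=E\operatorname{dist}(A,\{C,C+1\})$ satisfies $\partial V/\partial y_i=-g_i$, so $-(1-B)V$ is a potential. Call $y$ a *rest point* if $y_i(1-y_i)g_i=0$ for all $i$. Let $Y_1$ be the set of profiles in which $C$ players surely go, $N-1-C$ surely stay, and the remaining player uses any strategy.

**Proposition 1** *The zero set of $V$ is $Y_1$. Every other rest point is either a pure profile at which $|g_i|=1$ for all $i$, or belongs to a finite set $Y_2$. At a point of $Y_2$, at least two players mix, all mixers use the same probability, and every $\pi_i$ is positive. Furthermore, for any two mixers, $A_{-ij}$ takes each of the values $C-1$ and $C$ with positive probability.*

**Proof** See Section A.1. ∎

### 3.2 Erev–Roth Reinforcement Learning

Player $i$ has propensities $a_i(t)$ for going and $b_i(t)$ for staying, with arbitrary positive initial values. Put $Q_i=a_i+b_i$. In week $t$ she goes with probability $y_i=a_i/Q_i$, independently of the others given the past. Her payoff is then added to the propensity of the action she took. We write $y_t$ for the profile in week $t$, and say that the players *sort* if $y_t$ converges to a pure profile.

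Write $E_t$ and $\Pr_t$ for conditioning on the history before week $t$, and $\Delta X_t=X_{t+1}-X_t$. Statements about paths hold almost surely. Unless stated otherwise, the positive constants $c,K$ and those implicit in $O(\cdot)$ and $\asymp$ may depend on the path, but not on time.

When $B=0$, a week in which one player acts differently from all the others adds one to a single propensity. Hence every state obtained by adding nonnegative integers to the initial propensities is reached with positive probability. We call these states, and their coordinates, *attainable*.

### 3.3 Expected Adjustment of Propensities

We use two standard martingale facts (Hall and Heyde 1980, Chapter 2).

- **(F1)** For bounded nonnegative adapted variables, $\sum_{s<t}X_{s+1}=(1+o(1))\sum_{s<t}E_sX_{s+1}+O(1)$.
- **(F2)** Let $M$ be a martingale with conditional variances $\sigma_t^2=E_t(\Delta M_t)^2$, and let $w_t$ be positive, adapted and nondecreasing. Where $\sum w_t^2\sigma_t^2<\infty$, the martingale converges and $M_\infty-M_t=o(1/w_t)$. Where $\sum\sigma_t^2/w_t^2<\infty$ and $w_t\to\infty$, we have $M_t=o(w_t)$.

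**Lemma 1** *The sequence*

$$\log a_i(t)-\sum_{s<t}\frac{B+(1-B)u_i(s)}{Q_i(s)}$$

*converges. The same holds with $(a_i,u_i)$ replaced by $(b_i,v_i)$ or by $(Q_i,\pi_i)$.*

**Proof** See Section A.2. ∎

In particular,

$$\log\frac{a_i(t)}{b_i(t)}=(1-B)\sum_{s<t}\frac{g_i(s)}{Q_i(s)}+O(1). \tag{2}$$

Since $Q_i(t)\le t+O(1)$, it follows that $y_t$ cannot converge to a pure profile from which some player strictly gains by switching.

The next lemma says that the limit of a martingale cannot be forecast more precisely than its remaining noise allows.

**Lemma 2** *Let $M$ be a martingale with bounded increments and conditional variances $\sigma_t^2$. Let $h_t$, $z_t$ and $\rho_t>0$ be adapted, with $|\Delta M_t|\le h_t$. Then the following event has probability zero:*

$$\sup_{s\ge t}h_s=O(\rho_t),\qquad \sum_{s\ge t}\sigma_s^2\asymp\rho_t^2,\qquad M_\infty-M_t=z_t+o(\rho_t).$$

**Proof** See Section A.3. ∎

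## 4 Long-run Behaviour in the Minority Game

Both theorems hold for all $N\ge3$, all $1\le C\le N-2$ and all positive initial propensities.

**Theorem 1 (Main Result)**

*(a) If $B=0$, then with probability one $y_t$ converges to a pure Nash equilibrium $y_\infty$, and each player's abandoned action is rewarded only finitely often.*

*(b) If $0<B<1$, the players sort with probability zero.*

**Theorem 2 (Speed of Sorting)** *Let $B=0$.*

*(a) Let $L$ be the set of losers at $y_\infty$, and let $m_j$ be the final propensity of player $j$'s abandoned action. With probability one,*

$$\|y_t-y_\infty\|=t^{-\theta+o(1)},\qquad \theta=\min\left\{\frac12,\;1-\frac{\max_{j\in L}m_j}{\sum_{j\in L}m_j}\right\}.$$

*(b) Every pure Nash equilibrium is the limit with positive probability. The values that $\theta$ takes with positive probability are dense in $(0,1/2]$. For integer initial propensities they are exactly the rationals in this interval.*

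*(c) For every $\varepsilon>0$ and all sufficiently large $t$,*

$$\Pr\{y_i(t)\in[1/3,2/3]\text{ for some }i\}\ge(\log t)^{-1-\varepsilon}.$$

We prove Theorem 1(a) in three stages, throughout which $B=0$. The first brings the process to $Y_1$. The second shows that only a player with a very small total propensity can still change her mind. The third shows that she too stops doing so. The concluding stage treats $B>0$.

### 4.1 Proof of Main Result: First Stage

We need the following case of the theorem of Brandière and Duflo (1996), in the corrected form of Raimond and Tarrès.

**Theorem 3 (Raimond and Tarrès (2023, Theorem 2.2.4))** *Suppose that $\Delta x_t=(f(x_t)+\xi_{t+1})/(t+1)$, where the $\xi_t$ are bounded martingale differences. Let $f$ be $C^2$ near a zero $x^*$ at which its Jacobian has an eigenvalue with positive real part. Let $\xi^+$ be the component of $\xi$ in the sum of the generalised eigenspaces of all such eigenvalues. Then the event that $x_t\to x^*$ and $\liminf E_t\|\xi_{t+1}^+\|^2>0$ has probability zero.*

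**Proposition 2** *The distance from $y_t$ to $Y_1$ tends to zero.*

**Proof** A win changes $y_i$ by $(1-y_i)/(Q_i+1)$ or by $-y_i/(Q_i+1)$, and raises $Q_i$ by one. Hence $\sum_t\|\Delta y_t\|^2$ has a deterministic bound, and

$$E_t\Delta y_i=\frac{y_i(1-y_i)g_i}{Q_i+1}.$$

In particular, the martingale parts of $y_t$ and of $\sum_t\sum_i g_i\Delta y_i$ converge. Also $\Delta V=-\sum_i g_i\Delta y_i+O(\|\Delta y\|^2)$, with a deterministic constant. Summing expectations gives

$$\sum_t\sum_i\frac{y_i(1-y_i)g_i^2}{Q_i+1}<\infty. \tag{3}$$

Thus $V(y_t)$ converges. Suppose that its limit is positive.

If a pure profile $y^*$ were a limit point, then all $|g_i|\ge1/2$ in a neighbourhood of it. By (3), the expected movements of $y_t$ during weeks spent in that neighbourhood would be absolutely summable. Since the martingale part converges, $y_t$ would converge to $y^*$. This contradicts (2). Every limit point that is a rest point therefore lies in $Y_2$.

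Put $D(y)=\sum_i y_i(1-y_i)g_i^2$. By (3), $\sum_t D(y_t)/t<\infty$. Choose an open neighbourhood of $Y_2$ on which all the $\pi_i$ are bounded away from zero. In late weeks spent outside it, $D(y_t)\ge c$, so these weeks have density zero. By (F1), $Q_i(t)\ge ct$ for every $i$, and hence $\Delta y_t=O(1/t)$. Each close approach to a limit point with $D>0$ would now add a fixed amount to $\sum D(y_t)/t$. All limit points thus lie in the finite set $Y_2$, and $y_t$ converges to one of them, say $y^*$.

Apply Theorem 3 to $x_t=(a_i(t)/t,\,b_i(t)/t)_{i\le N}$, for which

$$f(x)=\big(y_iu_i,\,(1-y_i)v_i\big)_{i\le N}-x .$$

By (F1), $x_t$ converges to a zero $x^*$ determined by $y^*$. The field is smooth near $x^*$ because all $\pi_i(y^*)>0$.

Take two mixers $i,j$. They have a common strategy $\bar y$ and a common winning probability $\bar\pi=u_i=v_i$. Using $a_i,b_i$ also for the coordinates of $x$, define

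$$\ell(x)=(1-\bar y)(a_i-a_j)+\bar y(b_j-b_i).$$

The differential of $y_i-y_j$ at $x^*$ is $\ell/\bar\pi$. By (1), $\ell$ is a left eigenvector of the Jacobian, with eigenvalue

$$\frac{(1-\bar y)(1-\phi_{ij})+\bar y\phi_{ij}}{\bar\pi}-1 .$$

This is positive, because Proposition 1 gives $u_i<1-\phi_{ij}$ and $v_i<\phi_{ij}$. Consequently $\ell(\xi)=\ell(\xi^+)$.

The value of $\ell$ on the vector of weekly rewards is zero if $i$ and $j$ act alike. Otherwise it is at least $\min(\bar y,1-\bar y)$ in absolute value. Both events have probability bounded away from zero, so the conditional variance of $\ell(\xi)$ is also bounded away from zero. Theorem 3 excludes convergence to $y^*$. Hence $V(y_t)\to0$. ∎

### 4.2 Proof of Main Result: Second Stage

**Definition 2** *A player's habit is going if $y_i\ge1/2$, and staying otherwise. She deviates if she takes the other action, and the deviation is successful if she wins. Write $m_i=\min(a_i,b_i)$, let $e_i=m_i/Q_i$ be her probability of deviating, and let $r_i$ be her probability of deviating successfully.*

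Only a successful deviation can change her habit or $m_i$, and it raises $m_i$ by at most one.

Suppose that the habits form a pure equilibrium, with winners $W$ and losers $L$. The losers' habitual action wins exactly when more members of $L$ than of $W$ deviate. Therefore, for $l\in W$ and $j\in L$,

$$\begin{aligned}
&\pi_l-r_l\ge2^{-N}, && r_l\le e_l\sum_{\{i,i'\}\subset L}e_ie_{i'},\\
&2^{-N}\sum_{i\in L\setminus j}e_i\le\pi_j-r_j\le\sum_{i\in L\setminus j}e_i,\qquad && r_j\le e_j\sum_{i\in W}e_i ,
\end{aligned}\tag{4}$$

where the first sum is over pairs of distinct losers.

Let $\eta_t\to0$ be the distance from $y_t$ to $Y_1$ in the maximum norm. Once $\eta_t<1/2$, the habits do form a pure equilibrium. The pivot of the nearest point of $Y_1$ is one of its losers, so $e_l\le\eta_t$ for all $l\in W$. It follows from (4) that, in all late weeks,

$$r_i\le K\eta_t\pi_j\quad(i\ne j),\qquad r_i\le Ke_i\sum_{j\ne i}e_j\pi_j . \tag{5}$$

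To see the first inequality, note that every product in the bound on $r_i$ contains a factor indexed by $W$. If $j\in L$, it also contains a factor indexed by $L\setminus j$, which is at most $2^N\pi_j$. The second follows by substituting the lower bounds on the winning probabilities.

**Lemma 3** *With probability one:*

*(a) $Q_i\to\infty$, and $Q_i(t)Q_j(t)\ge ct$ for $i\ne j$;*

*(b) $m_i(t)=t^{o(1)}$;*

*(c) for each $\varepsilon>0$, player $i$ deviates successfully in only finitely many weeks with $Q_i(t)\ge t^\varepsilon$.*

**Proof** Every $e_i$ is at least $c/t$. Hence (4) gives $\pi_i\ge c/t$, and $Q_i\to\infty$. Players $i$ and $j$ act differently with probability at least $\max(e_i,e_j)\ge c/\min(Q_i,Q_j)$, and then one of them wins. By (F1) and monotonicity,

$$Q_i(t)+Q_j(t)\ge \frac{ct}{\min(Q_i(t),Q_j(t))}.$$

This proves (a).

The first inequality in (5), together with (F1), gives $m_j=o(Q_i)$ whenever $i\ne j$. The second then gives

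$$\frac{r_i}{m_i}\le K\sum_{j\ne i}\frac{m_j}{Q_i}\,\frac{\pi_j}{Q_j}=o\Big(\sum_j\frac{\pi_j}{Q_j}\Big). \tag{6}$$

By Lemma 1, $\sum_{s<t}\pi_j/Q_j\le\log t+O(1)$. Since $E_t\Delta\log m_i\le r_i/m_i$, (F1) yields $\log m_i=o(\log t)$. This is (b).

When $Q_i(t)\ge t^\varepsilon$, (6) and (b) give $r_i\le t^{-\varepsilon+o(1)}\sum_j\pi_j/Q_j$. This bound is summable, as one sees by grouping the weeks into dyadic intervals. Now (F1) proves (c). ∎

### 4.3 Proof of Main Result: Third Stage

Fix a player $p$. Suppose that the others consist of a set $I$ of $C$ players whose habit is going and a set $J$ of $N-1-C$ players whose habit is staying. Put

$$\bar e=\sum_{i\ne p}e_i,\qquad \mu_I=\sum_{i\in I}m_i,\qquad \mu_J=\sum_{j\in J}m_j,$$

$$\lambda_I=\frac{(1-y_p)u_p}{\mu_I},\qquad \lambda_J=\frac{y_pv_p}{\mu_J}.$$

Player $p$ wins only if someone else deviates, so $\pi_p\le\bar e$. Moreover $u_p=\sum_{i\in I}e_i+O(\bar e^2)$, and $\pi_i=1-y_p+O(\bar e)$ for $i\in I$. Together with the corresponding estimates for $J$, these give

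$$\lambda_I=\sum_{i\in I}\frac{m_i}{\mu_I}\frac{\pi_i}{Q_i}+O(\bar e^2),\qquad \lambda_J=\sum_{j\in J}\frac{m_j}{\mu_J}\frac{\pi_j}{Q_j}+O(\bar e^2), \tag{7}$$

with deterministic constants. These identities tie the pivot's rewards to the logarithmic growth of the other players' propensities.

**Lemma 4** *On the event that there are infinitely many successful deviations, there is a player $p$ with $a_p,b_p\to\infty$ such that the other players' habits and values $m_i$ are eventually constant. These players form sets $I$ and $J$ as above. For all sufficiently late $t_1<t_2$, each of $\lambda=\lambda_I,\lambda_J$ satisfies*

$$-\log Q_p(t_2)-K\le\sum_{t_1\le s<t_2}\lambda(s)-\log\frac{t_2}{t_1}\le\log Q_p(t_1)+K. \tag{8}$$

**Proof** Let $p$ deviate successfully infinitely often. Both her propensities diverge. Indeed, if one were bounded, its action would eventually be her deviation and would never again be rewarded.

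By Lemma 3(c), there are arbitrarily large $t$ with $Q_p(t)\le t^{1/20}$. Take such a $t$, and let $\tau\le\infty$ be the first later time at which $Q_p(\tau)>\tau^{1/3}$.

For $\sqrt t\le s<\tau$ we have $Q_p(s)\le s^{1/3}$, so Lemma 3(a) gives $Q_i(s)\ge cs^{2/3}$ for $i\ne p$. If $t$ is large, no other player deviates successfully in this interval. Exactly $C$ of them have the habit of going. Otherwise $p$ would belong to $W$ throughout $[\sqrt t,t)$, and (4) would give $Q_p(t)\ge ct$.

On $[\sqrt t,\tau)$, the error in (7) is at most $s^{-4/3+o(1)}$, which is summable. By Lemma 1, the sum in (8) is therefore a weighted average of the numbers $\log(Q_i(t_2)/Q_i(t_1))$, up to a bounded error. Since $cs/Q_p(s)\le Q_i(s)\le Ks$, we obtain (8) for $\sqrt t\le t_1<t_2\le\tau$, with $K$ independent of $t$.

It remains to show that $\tau=\infty$. We have $u_p/Q_p=\mu_I\lambda_I/b_p$, and $b_p$ is nondecreasing. Lemma 1 and (8), applied on $[\sqrt t,t)$, give

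$$\frac{\mu_I}{b_p(t)}\Big(\frac9{20}\log t-K\Big)\le\frac1{20}\log t+K .$$

Thus $\mu_I/b_p(t)\le1/8$ if $t$ is large. If $\tau$ were finite, the same two results applied on $[t,\tau)$ would give

$$\log a_p(\tau)\le\frac1{20}\log t+\frac18\Big(\log\frac\tau t+\frac1{20}\log t\Big)+K\le\frac18\log\tau+K .$$

The same bound holds for $b_p(\tau)$, using $J$ in place of $I$. For large $t$ this contradicts $Q_p(\tau)>\tau^{1/3}$. ∎

Define $\psi(x)=\sum_{n\ge0}(x+n)^{-2}$, so that $\psi(x)=1/x+O(x^{-2})$ as $x\to\infty$. For fixed values of $\mu_I$ and $\mu_J$, put

$$Z=\frac{\psi(a_p)}{\mu_I}-\frac{\psi(b_p)}{\mu_J}.$$

Its increments satisfy the exact identities

$$\Delta Z=\frac{\Delta b_p}{\mu_Jb_p^2}-\frac{\Delta a_p}{\mu_Ia_p^2},\qquad E_t\Delta Z=\frac{\lambda_J-\lambda_I}{a_pb_p}. \tag{9}$$

Let $M$ be the martingale part of $Z$, with $M_0=0$. Since $Z$ moves only when $p$ wins, the Cauchy–Schwarz inequality gives

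$$(1-\pi_p)E_t(\Delta Z)^2\le\sigma_t^2\le E_t(\Delta Z)^2. \tag{10}$$

**Proposition 3** *With probability one there are only finitely many successful deviations.*

**Proof** There are countably many possibilities for $p,I,J$ and the final values $\mu_I,\mu_J$ in Lemma 4. Fix one, and work on the event that it occurs. There $Z_t\to0$ and $\pi_p\to0$.

The sequence $x_s=1/(a_p(s)b_p(s))$ decreases to zero. By (8), the sum of $\lambda_J-\lambda_I$ over weeks $t,\dots,s$ is $O(\log Q_p(s))=O(x_s^{-1/8})$. Summation by parts in (9) gives

$$\Big|\sum_{s\ge t}E_s\Delta Z\Big|\le K\sum_{s\ge t}x_s^{-1/8}(x_s-x_{s+1})\le Kx_t^{7/8}.$$

Consequently,

$$M_\infty-M_t=-Z_t+O\big(m_p(t)^{-7/4}\big). \tag{11}$$

By (9), $\sum_t m_p^2(\Delta Z)^2$ has a deterministic bound, so $\sum_t m_p^2\sigma_t^2<\infty$. Then (F2) and (11) show that $Z_t=o(1/m_p)$. Hence $\mu_Ia_p\sim\mu_Jb_p$, and in particular $m_p\asymp Q_p$.

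Now (10) gives $\sigma_t^2\asymp\pi_p/Q_p^4$. Since $Q_p(t)\sim\sum_{s<t}\pi_p(s)$, comparison with an integral yields

$$\sum_{s\ge t}\sigma_s^2\asymp Q_p(t)^{-3}.$$

Take $\rho_t=Q_p(t)^{-3/2}$, $z_t=-Z_t$ and $h_t=2/(\min(\mu_I,\mu_J)\,m_p(t)^2)$. The error in (11) is $o(\rho_t)$, so Lemma 2 shows that our event has probability zero. ∎

By Proposition 3, all habits and all $m_i$ are eventually constant. The habits form a pure equilibrium, and $e_i=m_i/Q_i\to0$. This proves Theorem 1(a).

### 4.4 Proof of Main Result: Concluding Stage

Let $0<B<1$. By (2), only a pure equilibrium can be a pure limit. Fix one, and work on the event that $y_t$ converges to it. Exchanging the two actions replaces $C$ by $N-1-C$, so we may assume that its losers $L$ are $C+1$ players who go. Let $W$ be its winners.

By (F1), $Q_j\sim Bt$ for $j\in L$ and $Q_l\sim t$ for $l\in W$. Lemma 1 then gives

$$\omega_t:=\sum_{l\in W}y_l=t^{B-1+o(1)}.$$

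For distinct $i,j\in L$, both $v_j$ and $\phi_{ij}$ are at most $\omega_t$. Hence

$$\log b_j(t)=\sum_{s<t}\frac{B}{Q_j(s)}+O(1),\qquad b_j(t)=t^{1+o(1)}. \tag{12}$$

Put $\tilde Q_j=a_j+b_j/B$. For a pair of losers, write $\beta=b_i-b_j$ and $\chi=\tilde Q_i-\tilde Q_j$. The variable $\chi$ moves only when $i$ and $j$ act differently and $A_{-ij}\ge C$. Thus

$$E_t\Delta\chi=(B-B^{-1})(y_i-y_j)\phi_{ij},\qquad E_t(\Delta\chi)^2=O(\omega_t),\qquad |\chi_t|\le t^{B+o(1)}. \tag{13}$$

We also have

$$E_t\Delta\beta=\big(B+(1-B)\phi_{ij}\big)(y_j-y_i),\qquad y_j-y_i=\frac{\tilde Q_j\beta-b_j\chi}{Q_iQ_j}. \tag{14}$$

**Lemma 5** *On this event, for all distinct $i,j\in L$, the sign of $b_i-b_j$ is eventually constant and $|b_i-b_j|\ge cb_i$.*

**Proof** By (14), $E_t\Delta\beta=k_t\beta+O(|\chi|/t)$, where

$$k_t=\frac{(B+(1-B)\phi_{ij})\tilde Q_j}{Q_iQ_j}\ge\frac B{Q_i},\qquad k_t\sim\frac1t .$$

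Let $\Pi_t=\prod_{s<t}(1+k_s)$. Then $\Pi_t=t^{1+o(1)}$, and (12) gives $\Pi_t\ge cb_i(t)$. It suffices to show that $U_t=\beta_t/\Pi_t$ has a nonzero limit.

In this proof let $M$ be the martingale part of $U$, and put $\rho_t=(b_i+b_j)^{1/2}/\Pi_t=t^{-1/2+o(1)}$. The variable $\beta$ moves, by $B$ or by $1$, exactly when $i$ and $j$ act differently. This has probability of order $(b_i+b_j)/t$, which tends to zero. Therefore $\sigma_t^2\asymp\rho_t^2/t$.

By (12), $\log(\rho_s^2/\rho_t^2)=-(1+o(1))\log(s/t)+O(1)$ uniformly in $s\ge t$. It follows that $\sum_{s\ge t}\sigma_s^2\asymp\rho_t^2$. The drift of $U$ is $O(|\chi_t|/(t\Pi_t))$, which is summable by (13). Hence $U$ converges.

Suppose that its limit is zero, and let

$$\nu=\limsup_{t\to\infty}\frac{\log(1+|\chi_t|)}{\log t}\le B.$$

Summing the increments of $U$ from $t$ onwards and using (F2) gives $|\beta_t|\le t^{\max(1/2,\nu)+o(1)}$. By (14), $|y_i-y_j|\le t^{\max(1/2,\nu)-1+o(1)}$. Substitute this into (13). By (F2), the martingale part of $\chi$ is at most $t^{B/2+o(1)}$, so

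$$\nu\le\max\{B/2,\;B-1/2,\;B-1+\nu\}.$$

Since $B<1$, this forces $\nu\le B/2$. The total drift of $U$ after week $t$ is therefore at most $t^{B/2-1+o(1)}=o(\rho_t)$. Thus $M_\infty-M_t=-U_t+o(\rho_t)$. By Lemma 2 with $h_t=2/\Pi_t$, this has probability zero. ∎

By Lemma 5, some $p\in L$ eventually satisfies $b_p-b_j\ge cb_p$ for every other $j\in L$. By (12) and (13),

$$Q_j-Q_p=(B^{-1}-1)(b_p-b_j)+O(t^{B+o(1)})\ge cb_p .$$

Put $\Lambda_t=\sum_{s=1}^t b_p(s)/s^2$. Subtracting two instances of (12) gives $\log(b_p/b_j)\ge c\Lambda_t-K$. Hence

$$\sum_t\frac{b_j(t)}{t^2}\le K\sum_t e^{-c\Lambda_t}(\Lambda_t-\Lambda_{t-1})<\infty .$$

Player $p$ can win by going only if another loser stays at home, so $u_p\le\sum_{j\in L\setminus p}b_j/Q_j$. Thus $\sum_t u_p/Q_p<\infty$. By (2), $a_p/b_p$ is bounded, contradicting $y_p\to1$. This proves Theorem 1(b). ∎

## 5 The Speed of Sorting

Throughout this section $B=0$.

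### 5.1 The Random Exponent

**Proof of Theorem 2(a)** Eventually the sets $L,W$ and the values $m_i$ are constant. Winners have $e_l\sim m_l/t$. All the $e_i$ tend to zero and are at least $c/t$. Hence, for $j\in L$, the probability $r_j$ is negligible in (4), and

$$\pi_j\sim\sum_{i\in L\setminus j}e_i .$$

Let $n_t=\sum_{s<t}\sum_{j\in L}e_j(s)$. By (F1), $Q_j(t)\sim n_t-\sum_{s<t}e_j(s)$. At any late time, therefore, every loser has $Q_j\le2n_t$, and at most one has $Q_j<n_t/3$. Furthermore,

$$\sum_{i\in L\setminus j}e_i\pi_i\sim e_j\pi_j+2\sum_{\{i,i'\}\subset L\setminus j}e_ie_{i'}. \tag{15}$$

By Lemma 1, $\sum_{s<t}e_i\pi_i=m_i\log Q_i(t)+O(1)$.

Put $\mu=\sum_{j\in L}m_j$, $m^*=\max_{j\in L}m_j$ and $\kappa=\min\{1,(\mu-m^*)/m^*\}$. Summing (15) over time for a player with $m_j=m^*$ gives

$$m^*\log Q_j\le(\mu-m^*+o(1))\log n_t .$$

Thus $\min_{j\in L}Q_j\le n_t^{\kappa+o(1)}$.

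For the reverse inequality, fix a small $\varepsilon>0$ and a late time $t_0$. Suppose that $Q_j(t)\le\varepsilon n_t$. Let $[s,t]\subset[t_0,t]$ be the longest interval throughout which this inequality holds. Then $\log Q_j(s)\ge\log n_s-K$, where $K$ depends on $\varepsilon$ and $t_0$ but not on $t$.

On this interval the other losers have $Q_i\asymp n$ and $e_i=O(\varepsilon)e_j$. The last term in (15) is therefore $O(\varepsilon)e_j\pi_j$. Summing gives

$$\log\frac{Q_j(t)}{Q_j(s)}\ge(1-O(\varepsilon))\frac{\mu-m_j}{m_j}\log\frac{n_t}{n_s}-K .$$

Since $\kappa\le1$ and $\kappa\le(\mu-m_j)/m_j$, we obtain $\log Q_j(t)\ge(1-O(\varepsilon))\kappa\log n_t-K$. This bound is immediate when $Q_j(t)>\varepsilon n_t$. Hence $\min_{j\in L}Q_j=n_t^{\kappa+o(1)}$.

It follows that $\Delta n_t=n_t^{-\kappa+o(1)}$, and so $n_t=t^{1/(1+\kappa)+o(1)}$. Finally, $\|y_t-y_\infty\|\asymp\max_i e_i=t^{-\kappa/(1+\kappa)+o(1)}$, and $\kappa/(1+\kappa)=\theta$. ∎

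**Proof of Theorem 2(b)** Choose any pure equilibrium and any attainable values $m_i$ for the propensities of the unused actions. We show that this outcome has positive probability.

Take an attainable state with these habits and values. From it, run an auxiliary process in which successful deviations go unrewarded. The habits and the $m_i$ never change, so (4) always applies. Winners have $Q_l\ge ct$. For all losers simultaneously, repeated use of (4) and (F1) gives

$$Q_j\le Kt\ \Longrightarrow\ Q_j\ge c\log t\ \Longrightarrow\ Q_j\le \frac{Kt}{\log t}\ \Longrightarrow\ Q_j\ge c\log^2t .$$

Thus every $r_i$ is $O(1/(t\log^2t))$, and the auxiliary process has finitely many successful deviations. From some one of its countably many states, it therefore has none with positive probability.

That state is attainable. The true process started there agrees with the auxiliary process until the first successful deviation, so the chosen outcome has positive probability. The claims about $\theta$ follow from its formula, since the $m_j$ may be chosen freely among attainable values. ∎

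### 5.2 The Logarithmic Lower Bound

Fix $p,I,J$ as in Section 4.3, and fix attainable values $m_i$ for $i\ne p$ with $0.9\le\mu_I/\mu_J\le1.1$. Put $\bar y=\mu_J/(\mu_I+\mu_J)$. By the definition of $Z$, if $Q_p\to\infty$ and $Q_pZ\to0$ then $y_p\to\bar y$. In this subsection all constants are deterministic.

**Definition 3** *A state is $n$-balanced if the players other than $p$ have the prescribed habits and values $m_i$, and, with $H=\min_{i\ne p}Q_i$,*

$$n\le Q_p<n+1,\qquad H\ge n,\qquad \max_{i\ne p}Q_i\le10H,\qquad |Z|\le n^{-3/2}.$$

**Lemma 6** *Fix $0<\delta<1/2$. Start from an $n$-balanced state, let $2n\le n'\le n^{3/2-\delta}$, and let $\tau$ be the first time at which $Q_p\ge n'$.*

*(a) The following hold with probability tending to one as $n\to\infty$, uniformly in the state and in $n'$. We have $\tau\ge e^{cn'}$, and $y_p\in[1/3,2/3]$ up to time $\tau$. The state at $\tau$ meets all conditions for being $n'$-balanced except possibly the bound on $Z$.*

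*(b) There is $c_*>0$ with the following property. For each integer $R\ge2$, if $n'=Rn$ and $n$ is large enough in terms of $R$, then with probability at least $c_*R^{-3/2}$ the conclusions of (a) hold and the state at $\tau$ is $n'$-balanced.*

**Proof** Let $H$ denote its initial value. Stop the process at $\tau$, or earlier if $y_p$ leaves $[1/3,2/3]$ or another player deviates successfully. Call this time $\tau'$. It is finite by Lemma 3(a). The estimates below hold with probability tending uniformly to one.

Before $\tau'$, every $i\ne p$ wins with probability at least $1/4$ each week. Azuma's inequality, summed over $s$, gives

$$H/2+s/5\le Q_i(s)\le10H+s\qquad(s\le\tau'). \tag{16}$$

Thus $\bar e(s)=O(1/(H+s))$. A successful deviation by $i\ne p$ requires two players other than $p$ to deviate. Since $\sum_s(H+s)^{-2}\to0$, none occurs.

For $Q_i$ with $i\ne p$, the martingale in the proof of Lemma 1 has variance $O(1/H)$, and the remainder there is $O(1/H)$. By Doob's inequality, (7) and (16), the sums of $\lambda_I$ and of $\lambda_J$ over the first $s\le\tau'$ weeks both equal $\log(1+s/H)+O(1)$. Their difference is bounded. Summation by parts in (9) therefore gives

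$$Z_s=Z_0+M_s+O(n^{-2})\qquad(s\le\tau'). \tag{17}$$

By (9), $\sum_s(\Delta Z)^2\le Kn^{-3}$ surely. Doob's inequality now gives $\sup_{s\le\tau'}|Z_s|\le n^{-3/2+\delta/2}$. Hence $Q_pZ\to0$ and $y_p=\bar y+o(1)$, uniformly up to $\tau'$. It follows that $\tau'=\tau$.

The number of wins by $p$ up to $\tau'$, minus $\sum_{s<\tau'}\pi_p$, has mean zero and variance at most $n'$. Since she wins at least $n'/2-1$ times before $\tau$,

$$n'/4\le\sum_{s<\tau}\pi_p\le K\log(1+\tau/H)+K .$$

Thus $\tau\ge He^{cn'}$. By (16), every $Q_i(\tau)$ with $i\ne p$ lies in $[\tau/5,2\tau]$. This proves (a).

For (b), let $n'=Rn$. By (9), $\sum_{s<\tau'}(\Delta Z)^2$ is the sum of $\mu_I^{-2}a_p^{-4}$ and $\mu_J^{-2}b_p^{-4}$ over the successive values at which these propensities are rewarded. Since $y_p=\bar y+o(1)$,

$$n^3\sum_{s<\tau'}(\Delta Z)^2\longrightarrow\gamma(1-R^{-3})$$

in probability, where $\gamma>0$ depends only on $\mu_I$ and $\mu_J$.

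The difference between $\sum(\Delta Z)^2$ and $\sum E_s(\Delta Z)^2$ has mean zero and variance $O(n^{-7})$. By (10), $n^3\sum_{s<\tau'}\sigma_s^2$ has the same limit. The increments of $n^{3/2}M$ are $O(n^{-1/2})$. The martingale central limit theorem (Hall and Heyde 1980, Chapter 3) therefore shows that, along any sequence of starting states, $n^{3/2}M_{\tau'}$ converges to a centred normal law with variance $\gamma(1-R^{-3})$.

This variance lies in $[7\gamma/8,\gamma]$, so the normal density is bounded below on $[-2,2]$ independently of $R$. Since $|n^{3/2}Z_0|\le1$, (17) shows that the conclusions of (a) and the bound $|Z_\tau|\le(Rn)^{-3/2}$ hold together with probability at least $c_*R^{-3/2}$. ∎

**Proof of Theorem 2(c)** Fix $\delta\in(0,1/2)$, and choose $R$ with $R^{-\delta}\le c_*$. There are attainable $n_0$-balanced states with $n_0$ arbitrarily large, because $\mu_Ia_p-\mu_Jb_p=O(1)$ implies $Z=O(Q_p^{-2})$. Fix one with $n_0$ large enough for Lemma 6. It is reached in some fixed week with positive probability.

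Apply Lemma 6(b) $k$ times, using the strong Markov property, and put $n=R^kn_0$. With probability at least $cn^{-3/2-\delta}$, the process goes on to an $n$-balanced state while $y_p$ stays in $[1/3,2/3]$. By Lemma 6(a), with conditional probability at least $1/2$ it stays there for a further $\exp(cn^{3/2-\delta})$ weeks.

Given a large $t$, take the least $k$ for which this duration exceeds $t$. Then

$$\Pr\{y_p(t)\in[1/3,2/3]\}\ge c\,(\log t)^{-(3/2+\delta)/(3/2-\delta)},$$

where $c$ does not depend on $t$. Since $\delta$ is arbitrary, the result follows. ∎

## 6 Conclusion

Whitehead's sorting theorem extends to the Minority Game of Definition 1 exactly when losing pays nothing. The losing payoff has no effect on best replies or Nash equilibria, and it changes the standard replicator dynamics only by a constant rescaling of time. Yet raising it from zero moves the probability of sorting from one to zero.

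Where sorting does occur, it cannot be strengthened to convergence at a fixed polynomial rate, either almost surely or in mean. Two questions are not settled here: whether the exponent one in Theorem 2(c) is sharp, and what the limiting strategies are when $B>0$.

## A Appendix

### A.1 Proof of Proposition 1

The support of $A$ is an interval of integers with one more element than there are mixers. It lies in $\{C,C+1\}$ exactly on $Y_1$. At any other pure profile, either every $A_{-i}\le C-1$ or every $A_{-i}\ge C+1$, so all $|g_i|=1$. At a rest point with a single mixer $i$, the condition $g_i=0$ forces $A_{-i}=C$, so the point lies in $Y_1$.

Now consider a rest point with $k\ge2$ mixers and $l$ players who surely go. For a mixer, $A_{-i}$ is not constant, so $u_i+v_i>0$. Since $u_i=v_i$, both are positive. Therefore $l\le C-1$ and $l+k-1\ge C+1$. These inequalities show that every player wins with positive probability, and that the support of $A_{-ij}$ contains $C-1$ and $C$ for any two mixers.

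Conditioning on the action of the other member of the pair gives

$$g_i-g_j=(y_i-y_j)\Pr\big(A_{-ij}\in\{C-1,C\}\big).$$

All mixers therefore use the same probability. Since $g_i$ is strictly decreasing in that common probability, each choice of sure goers and sure stayers yields at most one such rest point. ∎

### A.2 Proof of Lemma 1

The nonzero increments of $a_i$ are bounded above and bounded away from zero. Hence $\sum_t(\Delta a_i/a_i)^2$ has a deterministic bound $K_0$. When $B=0$ we may take $K_0=\psi(a_i(0))$.

The conditional mean of $\Delta a_i/a_i$ is $(B+(1-B)u_i)/Q_i$. The differences between these two quantities sum to a martingale of variance at most $K_0$, which converges. Finally, $|\Delta\log a_i-\Delta a_i/a_i|\le(\Delta a_i/a_i)^2$, so the remainder is absolutely summable, with total at most $K_0$. The proofs for $b_i$ and $Q_i$ are identical. ∎

### A.3 Proof of Lemma 2

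By taking a countable union, it suffices to consider the event $\mathcal E$ on which all three conditions hold and the first two hold with a fixed constant $K$ for all $t\ge t_0$.

For such $t$, let $\tau$ be the first $s\ge t$ at which $h_s>K\rho_t$ or $\sigma_t^2+\dots+\sigma_s^2>K\rho_t^2$. Put $X_t=(M_\tau-M_t)/\rho_t$. On $\mathcal E$ we have $\tau=\infty$.

Conditionally on the history before week $t$, the variable $X_t$ has mean zero and variance at least $\Pr_t(\mathcal E)/K$. It is a sum of martingale differences bounded by $K$, with total conditional variance at most $K$. By Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12), its conditional fourth moment is bounded in terms of $K$ alone.

On $\mathcal E$ we have $X_t-z_t/\rho_t\to0$. Apply Lévy's zero-one law to $\mathcal E$ and to the events

$$\mathcal E\cap\{|X_s-z_s/\rho_s|\le\varepsilon\text{ for all }s\ge n\},$$

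for integers $n$ and rational $\varepsilon>0$. Almost surely on $\mathcal E$, we obtain $\Pr_t(\mathcal E)\to1$ and $\Pr_t(|X_t-z_t/\rho_t|>\varepsilon)\to0$ for every $\varepsilon>0$.

The conditional laws of $X_t$ thus concentrate around constants while their fourth moments stay bounded. Their variances must tend to zero. This contradicts the lower bound $\Pr_t(\mathcal E)/K$ unless $\Pr(\mathcal E)=0$. ∎
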